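\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hb}{\overline{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\Ot}{\tilde{O}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\rank}{rank}

\title{VC Times Littlestone:\\ The Sample Complexity of Replicable Proper Learning}
\author{Claude}
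\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner is replicable if, for a shared random seed, it returns the same hypothesis on two independent samples with high probability. Bun et al.\ (STOC 2023) converted differentially private learners into replicable ones at the cost of squaring the sample complexity, and asked when this square is necessary. The general bounds known for replicable learning are all at least quadratic in $\log|H|$ or in the Littlestone dimension of the class $H$.

We show that one of the two factors in the square can be replaced by the VC dimension. Every class of VC dimension $d$ and Littlestone dimension $L$ has a proper $\rho$-replicable learner with excess error $\alpha$ that uses $\Ot(dL/(\alpha\rho^2))$ examples in the realizable setting and $\Ot((dL/\alpha+d^2/\alpha^2)/\rho^2)$ examples in the agnostic setting. The number of labels depends only polylogarithmically on $L$. For all $2\le d\le L$, both bounds are optimal for proper learners up to logarithmic factors. When $d\ge2$ and $\alpha\le d/L$, the agnostic bound is optimal for every individual class and among all learners.

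The proof combines exponential weights under a prior divided by its local density with a structure theorem: as seen from a bounded sample, a Littlestone class behaves like a weighted finite class of size $2^{\Ot(L)}$.
\end{abstract}

\section{Introduction}

An empirical finding is more convincing when a second team, working with new data, arrives at it too. Impagliazzo, Lei, Pitassi, and Sorrell~\cite{ILPS22} turned this into a requirement on algorithms (see also~\cite{GKM21}).

\begin{definition}
A randomized algorithm $\A$ is \emph{$\rho$-replicable} if, for every distribution $D$,
\[
\Pr[\A(S;\omega)=\A(S';\omega)]\ge 1-\rho ,
\]
where $S,S'$ are independent i.i.d.\ samples from $D$ and $\omega$ is a shared random seed.
\end{definition}

Bun, Gaboardi, Hopkins, Impagliazzo, Lei, Pitassi, Sivakumar, and Sorrell~\cite{BGH23} proved that a task with finitely many outcomes that is solvable with $n$ samples under differential privacy is solvable replicably with $\Ot(n^2)$ samples. They also showed that the exponent is sharp for some tasks. Their Open Problem~4 asks for which problems this reduction is tight.

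For PAC learning, their results leave a wide gap. At constant accuracy, replicable agnostic learning of a class $H$ of VC dimension $d$ needs $\tilde\Omega(d^2)$ examples. On the other hand, $O(\log^2|H|)$ examples suffice, as do $\Ot(L^{12})$, where $L$ is the Littlestone dimension. The nearly linear private learner of Moran and Yan~\cite{MY26} brings the last bound down to about $L^2$. These quadratic bounds are tight when $d$, $L$, and $\log|H|$ are comparable. In general, however, we only have $d\le L\le\log_2|H|$, and both gaps can be arbitrarily large.

The parameter $d$ measures the difficulty of learning, and $L$ governs the difficulty of learning stably~\cite{ALMM19,BLM20}. \emph{Which of the two does replicability square?}

\subsection{Our Main Results}

The answer is that replicability multiplies one by the other. Throughout, the domain $\X$ is finite, and no bound depends on its size. We write $\opt_D=\min_{h\in H}\err_D(h)$.

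\begin{definition}
An \emph{$(\alpha,\beta,\rho)$-learner for $H$ at noise level $\nu$} is a $\rho$-replicable algorithm that, whenever $\opt_D\le\nu$, outputs $h$ with $\err_D(h)\le\opt_D+\alpha$ with probability at least $1-\beta$. It is \emph{proper} if its output always lies in $H$. The cases $\nu=0$ and $\nu=1$ are called \emph{realizable} and \emph{agnostic}.
\end{definition}

\subsubsection{Closing the Gap}

The notation $\Ot$ hides factors polylogarithmic in the displayed parameters and in $1/\beta$.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $H$ have VC dimension $d\ge1$ and Littlestone dimension $L$. For all $\alpha,\beta,\rho\in(0,1/2]$ and $\nu\in[0,1]$, there is a proper $(\alpha,\beta,\rho)$-learner for $H$ at noise level $\nu$ that uses
\[
\Ot\!\left(\frac{dL}{\alpha\rho^2}\right)\text{ unlabeled examples}
\quad\text{and}\quad
\Ot\!\left(\frac{d^2(\nu+\alpha)}{\alpha^2\rho^2}\right)\text{ labeled examples.}
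\]
\end{theorem}

\paragraph{The overhead over privacy is the VC dimension.}
The exponential mechanism~\cite{MT07} privately learns a finite class from $O(\log|H|/\alpha+d/\alpha^2)$ examples. Our agnostic bound is at most $\Ot(d/\rho^2)$ times this. For classes of bounded VC dimension, replicable learning is thus nearly \emph{linear} in $\log|H|$, and even in $L$. Section~\ref{sec:apps} gives a matching conversion for pure differentially private learners.

\paragraph{At high accuracy, only the VC dimension matters.}
The parameter $L$ multiplies $1/\alpha$ and not $1/\alpha^2$. Once $\alpha\le d/L$, the agnostic bound is $\Ot(d^2/(\alpha^2\rho^2))$. The finite-class bound of~\cite{BGH23} is $\Ot(\log^2|H|/(\alpha^2\rho^2))$ at every accuracy.

\paragraph{Unlabeled data pays for the Littlestone dimension.}
At every accuracy, the number of labels depends on $L$ only through logarithms.

\subsubsection{Statistical Barriers}

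Both terms of Theorem~\ref{thm:main} are needed. Below, $c,\alpha_0,\rho_0$ are positive absolute constants, and labeled and unlabeled examples are counted together.

\begin{theorem}\label{thm:lb-proper}
For all integers $2\le d\le L$ and all $\rho\le\rho_0$, there is a class of VC dimension at most $d$ and Littlestone dimension at most $L$ for which every proper realizable $(\alpha,0.1,\rho)$-learner with $\alpha\le\alpha_0$ uses at least $c\,dL/(\alpha\rho^2)$ examples.
\end{theorem}

The next bound is known up to logarithmic factors~\cite{BGH23,HLYY25}. We include it because it follows quickly from the same lemmas.

\begin{proposition}\label{prop:lb-agnostic}
For every class of VC dimension $d\ge2$, every agnostic $(\alpha,0.1,\rho)$-learner with $\alpha\le\alpha_0$ and $\rho\le\rho_0$, proper or not, uses at least $c\,d^2/(\alpha^2\rho^2)$ examples.
\end{proposition}

In the worst case over classes with dimensions at most $d$ and $L$, proper replicable learning therefore has sample complexity
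\[
\tilde\Theta\!\left(\frac{dL}{\alpha\rho^2}\right)\ \text{(realizable)},
\qquad
\tilde\Theta\!\left(\frac{dL}{\alpha\rho^2}+\frac{d^2}{\alpha^2\rho^2}\right)\ \text{(agnostic)}.
\]
We prove the $dL$ lower bound only for proper learners. Our learner for Littlestone classes is not computationally efficient.

\subsection{Overview of Proofs}

\paragraph{Flattening the prior.}
By correlated sampling, it is enough to map samples to distributions over hypotheses that are close in total variation. Exponential weights needs inverse temperature about $\log|H|/\alpha$ to be accurate, and its stability costs the square of this. We divide the prior weight of each hypothesis by the prior mass around it, at radius about $\alpha/\log|H|$. The new prior has total mass $2^{\Ot(d)}$, and it gives mass $2^{-\Ot(d)}$ to every ball of radius $\alpha$. Inverse temperature $\Ot(d/\alpha)$ is then enough.

The new prior depends on the sample. We bound its fluctuation by the growth of its total mass under a slight change of radius. At a random radius, this growth is small.

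\paragraph{Making a Littlestone class look finite.}
We enlarge the class slightly and give each hypothesis a weight that is exponential in a local version of the Littlestone dimension. If many hypotheses are spread around a common center, so that each point separates only a few of them from it, then the center outweighs them all. It follows that in any version space, a shallow decision tree isolates almost as much weight as a much deeper one. The hypotheses isolated by an optimal shallow tree form a finite prior, and this prior barely changes when more points are revealed. Two samples can therefore be analyzed as though they shared one prior.

\paragraph{The lower bound.}
We take a product of about $d$ classes of VC dimension two, each built from a random chain of about $L/d$ sets. In each factor, a hypothesis must first enter the chain at a set that was observed. The sets have masses proportional to the squares of Gaussian variables, which we rotate slowly. A variable can change sign only while its set is unobserved. An output that survives the rotation therefore fixes $\Omega(d)$ signs, and hypercontractivity bounds how far the rotation can go.

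\subsection{Further Discussion of Related Work}

Larsen, Mathiasen, Pabbaraju, and Svendsen~\cite{LMPS26} proved a realizable lower bound of roughly $\log^{3/2}|H|$, and Zhang~\cite{Zha26} showed that the worst-case exponent is two. Feldman, Lyu, and Talwar~\cite{FLT26} proved a quadratic lower bound for replicable selection. Theorem~\ref{thm:main} shows that quadratic behavior requires VC dimension close to $\log|H|$.

Exponential weights followed by correlated sampling appears in~\cite{GKM21,HLYY25}. The total mass of our flattened prior is a weighted form of the \emph{spread} of a metric space~\cite{Wil15}.

Our rank function is a relative of the irreducibility of Ghazi, Golowich, Kumar, and Manurangsi~\cite{GGKM21}. Section~\ref{sec:littlestone} also adapts the sequential Sauer lemma~\cite{BPS09} and the decomposition into good sets of Malliaris and Shelah~\cite{MS14}. Moran and Yan~\cite{MY26} have already obtained nearly linear dependence on $L$ for \emph{private} learning. We do not use their result, and we claim no new bound for item-level privacy.

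Set families with the properties in Lemma~\ref{lem:family} were introduced by Stemmer and Tsfadia~\cite{ST26}, who used them to prove lower bounds for private learning at VC dimension two. What Theorem~\ref{thm:lb-proper} adds is the factor $d/\rho^2$ forced by replicability. The isoperimetric view of replicability is from~\cite{HIKLY24}, and chaining small Gaussian rotations is from~\cite{KKO18}.

\subsection{Open Problems}

\begin{enumerate}
\item Does Theorem~\ref{thm:lb-proper} hold for improper learners?
\item Can every approximate-DP learner with $n$ samples be made replicable with $\Ot(dn)$ samples? For thresholds, this would give sample complexity $\Ot(\log^*|\X|)$.
\item The classes in Theorem~\ref{thm:lb-proper} are very large. Is $d\log|H|$ optimal as a function of $d$ and $|H|$?
\end{enumerate}

\section{Preliminaries}

\subsection{PAC-Learning}

For a distribution $D$ on $\X\times\{0,1\}$, let $\err_D(h)=\Pr[h(x)\ne y]$ and $\dist_D(g,h)=\Pr[g(x)\ne h(x)]$. A sample in the subscript denotes its empirical distribution.

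For a collection $S$ of points, the \emph{$S$-cells} of a class $G$ are the equivalence classes of $G$ under agreement on $S$. If $G$ has VC dimension at most $d$ and $|S|\le k$, then Sauer's lemma gives at most $(ek)^d$ cells.

For a labeled set $\sigma$, let $G[\sigma]$ be the set of members of $G$ consistent with $\sigma$. The Littlestone dimension is defined recursively. We have $\Ldim(G)\ge0$ if $G\ne\emptyset$, and $\Ldim(G)\ge j+1$ if some $x$ has $\Ldim(G[(x,y)])\ge j$ for both labels $y$. This dimension equals the optimal mistake bound for online learning~\cite{Lit88}.

\begin{theorem}[Relative Uniform Convergence, see~\cite{BBL05}]\label{thm:uc}
Let $P_n$ be the empirical distribution of $n$ draws from $P$, let $\beta\le1/2$, and fix a family of events of VC dimension $d$. With probability at least $1-\beta$, every event $A$ in the family satisfies
\[
|P(A)-P_n(A)|\le O\!\left(\sqrt{\gamma\min\{P(A),P_n(A)\}}+\gamma\right),
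\qquad \gamma=\frac{d\ln(en)+\ln(1/\beta)}{n}.
\]
\end{theorem}

We apply this to error events and to the events $\{g\ne h\}$ for $g,h\in G$. Both families have VC dimension $O(d)$.

\subsection{Correlated Sampling}

\begin{lemma}[\cite{KT02}]\label{lem:cs}
For every finite set there is a procedure $CS$ such that $CS(P;\omega)$ has law $P$ and $\Pr_\omega[CS(P;\omega)\ne CS(Q;\omega)]\le2\dtv(P,Q)$ for all distributions $P,Q$ on the set.
\end{lemma}

For nonzero nonnegative vectors $w,w'$, the triangle inequality gives
\begin{equation}\label{eq:normalize}
\dtv\!\left(\frac{w}{\|w\|_1},\frac{w'}{\|w'\|_1}\right)\le\frac{\|w-w'\|_1}{\|w\|_1}.
\end{equation}

\subsection{Gaussian Small-Set Expansion}

\begin{lemma}[see~\cite{OD14}]\label{lem:sse}
Let $u,u'$ be standard Gaussian vectors with coordinatewise correlation $\cos\psi$, where $0\le\psi\le\pi/2$. For every measurable set $A$,
\[
\Pr[u\in A,\ u'\in A]\le\Pr[u\in A]^{2/(1+\cos\psi)}=\Pr[u\in A]^{1+\tan^2(\psi/2)}.
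\]
\end{lemma}

\section{Closing the Gap: Finite Classes}\label{sec:finite}

\begin{theorem}\label{thm:finite}
Let $H$ have VC dimension at most $d$, where $d\ge1$. There is a proper $(\alpha,\beta,\rho)$-learner for $H$ at noise level $\nu$ that uses $\Ot(d\log(2|H|)/(\alpha\rho^2))$ unlabeled examples and $\Ot(d^2(\nu+\alpha)/(\alpha^2\rho^2))$ labeled examples.
\end{theorem}

We analyze the algorithm for general priors, as Section~\ref{sec:littlestone} will require. Fix a class $G$ of VC dimension at most $d$ and a number $\lambda\ge1$. A nonzero measure $\pi$ on $G$ is \emph{$\lambda$-bounded} if $\pi(g)\ge e^{-\lambda}\pi(G)$ for every $g$ in its support.

For a sufficiently large absolute constant $C_0$, set
\begin{equation}\label{eq:params}
K=d\ln(ek)+\ln\frac1\beta,\qquad
m=\left\lceil\frac{C_0K\lambda}{\alpha\rho^2}\right\rceil,\qquad
n=\left\lceil\frac{C_0K^2(\nu+\alpha)}{\alpha^2\rho^2}\right\rceil,
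\end{equation}
where $k$ is the least integer with $k\ge m+n$. Since $m$ and $n$ depend only polylogarithmically on $k$, we have $K=\Ot(d)$. Any $k$ points define at most $\beta e^K$ cells.

\subsection{Algorithm}

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: Flattened Exponential Weights}\\[2pt]
\textbf{Input:} A measure $\pi$ on $G$, and a sample $S=(U,T)$ consisting of $m$ unlabeled examples $U$ and $n$ independent labeled examples $T$.
\begin{enumerate}
\item Using the seed, draw $s$ uniformly from $[1,2]$. Set $a=e^s\lambda/\alpha$ and $b=2K/\alpha$.
\item For each $g$, compute the local density $Z_U(g;a)=\sum_h\pi(h)\,e^{-a\dist_U(g,h)}$.
\item Let $Q_{\pi,S,s}$ be the distribution on $G\cup\{\bot\}$ proportional to
\[
w(g)=\frac{\pi(g)}{Z_U(g;a)}\,e^{-b\err_T(g)},\qquad w(\bot)=e^{-b(\nu+5\alpha)}.
\]
\item Return a correlated sample from $Q_{\pi,S,s}$, replacing $\bot$ by a fixed member of $G$.
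\end{enumerate}
\end{minipage}}
\end{center}

\subsection{Analysis}

Theorem~\ref{thm:finite} rests on two propositions.

\begin{proposition}[Accuracy]\label{prop:acc}
With probability at least $1-2\beta$ over $S$, the following holds simultaneously for all $s\in[1,2]$ and all $\lambda$-bounded $\pi$. If $h^*\in G$ has $\err_D(h^*)\le\nu$ and its $U$-cell has positive $\pi$-mass, then
\[
Q_{\pi,S,s}\{g\in G:\err_D(g)\le\err_D(h^*)+6\alpha\}\ge1-2\beta .
\]
\end{proposition}

\begin{proposition}[Stability]\label{prop:stab}
For every $\lambda$-bounded $\pi$ and every $D$, independent samples $S,S'$ from $D$ satisfy
\[
\E_{s,S,S'}\,\dtv(Q_{\pi,S,s},Q_{\pi,S',s})\le\rho .
\]
\end{proposition}

Both use the following fact, which replaces the range $e^\lambda$ of the prior by $e^K$.

\begin{lemma}[Flattening]\label{lem:flat}
Let $\pi$ be $\lambda$-bounded, let $a\ge\lambda/\alpha$, and suppose that the $U$-cell $C^*$ of $h^*$ has positive mass. Then
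\[
\sum_g\frac{\pi(g)}{Z_U(g;a)}\le\beta e^K
\qquad\text{and}\qquad
\sum_{g:\,\dist_U(g,h^*)\le\alpha}\frac{\pi(g)}{Z_U(g;a)}\ge e^{-K}.
\]
\end{lemma}

\begin{proof}
The density $Z_U(g;a)$ is at least the mass of the $U$-cell of $g$. Each cell therefore contributes at most $1$ to the first sum.

For the second sum, choose a $U$-cell $C$ maximizing $\pi(C)e^{-a\dist_U(C,C^*)}$. The maximum is at least $\pi(C^*)\ge e^{-\lambda}\pi(C)$, so $\dist_U(C,C^*)\le\lambda/a\le\alpha$. For any cell $C'$, the triangle inequality and the choice of $C$ give
\[
\pi(C')e^{-a\dist_U(C',C)}\le\pi(C')e^{-a\dist_U(C',C^*)}e^{a\dist_U(C,C^*)}\le\pi(C).
\]
Hence $Z_U(g;a)\le e^K\pi(C)$ for $g\in C$, and $C$ alone contributes at least $e^{-K}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:acc}]
By Theorem~\ref{thm:uc} and~\eqref{eq:params}, each of the following holds with probability at least $1-\beta$.
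\begin{itemize}
\item[(E1)] For all $g,h\in G$, if $\dist_U(g,h)\le\alpha$ then $\dist_D(g,h)\le3\alpha$.
\item[(E2)] For all $g\in G$, if $\min\{\err_T(g),\err_D(g)\}\le\nu+5\alpha$ then $|\err_T(g)-\err_D(g)|\le\alpha$.
\end{itemize}
Assume both, and let $\nu^*=\err_D(h^*)$. Every $g$ with $\dist_U(g,h^*)\le\alpha$ has $\err_T(g)\le\nu^*+4\alpha$. By Lemma~\ref{lem:flat},
\[
\|w\|_1\ge e^{-K-b(\nu^*+4\alpha)}.
\]
By the same lemma, the hypotheses with $\err_T(g)>\nu^*+5\alpha$ have total weight at most $\beta e^{K-b(\nu^*+5\alpha)}$. Since $b\alpha=2K$, this is at most $\beta\|w\|_1$. Likewise $w(\bot)\le e^{-K}\|w\|_1\le\beta\|w\|_1$. By (E2), all other hypotheses have $\err_D(g)\le\nu^*+6\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
We restrict attention to the support of $\pi$. For arbitrary $a',b'\ge0$, define the population quantities
\[
Z_D(g;a')=\sum_h\pi(h)e^{-a'\dist_D(g,h)},\qquad
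w_{a',b'}(g)=\frac{\pi(g)}{Z_D(g;a')}e^{-b'\err_D(g)} .
\]
Let $w_{a',b'}(\bot)=w(\bot)$, which does not vary with $(a',b')$, and let $W(a',b')=\|w_{a',b'}\|_1$. Put $\xi=13\lambda/(\alpha m)$ and $\zeta=b/n$. Both are at most $1/2$. Finally, set
\[
w^+=w_{ae^{\xi},\,be^{-\zeta}},\qquad
w^-=w_{ae^{-\xi},\,be^{\zeta}},\qquad
W^\pm=\|w^\pm\|_1,\qquad
\Delta=\ln\frac{W^+}{W^-}\ge0 .
\]

\paragraph{Step 1: Sampling noise acts like a small change of parameters.}
Let $V$ be the average of $m$ i.i.d.\ variables in $[0,1]$ with mean $v$, and let $0\le a'\le\xi m$. The usual moment generating function bound is $\E e^{\pm a'V}\le\exp(m(e^{\pm a'/m}-1)v)$. Since $e^x-1\le xe^x$ and $1-e^{-x}\ge xe^{-x}$, it implies
\begin{equation}\label{eq:mgf}
\E e^{a'V}\le\exp(a'e^{\xi}v),\qquad \E e^{-a'V}\le\exp(-a'e^{-\xi}v).
\end{equation}
We claim that
\begin{equation}\label{eq:Z}
\E Z_U(g;a')\le Z_D(g;a'e^{-\xi}),\qquad
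\E\frac1{Z_U(g;a')}\le\frac1{Z_D(g;a'e^{\xi})}.
\end{equation}
The first inequality follows term by term. For the second, let $a''=a'e^\xi$, and let $q$ be the distribution with $q(h)\propto\pi(h)e^{-a''\dist_D(g,h)}$. The variable $V=\E_{h\sim q}\dist_U(g,h)$ is an average of $m$ i.i.d.\ variables in $[0,1]$ with mean $v=\E_{h\sim q}\dist_D(g,h)$. By Jensen's inequality,
\[
Z_U(g;a')=Z_D(g;a'')\,\E_{h\sim q}\,e^{a''\dist_D(g,h)-a'\dist_U(g,h)}\ge Z_D(g;a'')\,e^{a''v-a'V}.
\]
Taking reciprocals and applying~\eqref{eq:mgf} proves the claim.

The bounds~\eqref{eq:mgf} also hold for $\err_T(g)$, with $(b,\zeta)$ in place of $(a',\xi)$. Since $a\le\xi m$ and $U,T$ are independent, we obtain, for fixed $s$,
\[
\E\,w(g)\le w^+(g),\qquad \E\,\frac1{w(g)}\le\frac1{w^-(g)} .
\]
These inequalities hold trivially for $g=\bot$.

\paragraph{Step 2: The distance is controlled by $\Delta$.}
By Step~1, in each coordinate,
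\[
\E\,\frac{(w-w^-)^2}{w}=\E w-2w^-+(w^-)^2\,\E\frac1w\le w^+-w^- .
\]
Cauchy--Schwarz then gives $\E\|w-w^-\|_1\le\sqrt{W^+(W^+-W^-)}$. By~\eqref{eq:normalize},
\[
\E_S\,\dtv\!\left(Q_{\pi,S,s},\,w^-/W^-\right)\le\min\Big\{1,\sqrt{e^\Delta(e^\Delta-1)}\Big\}\le3\sqrt\Delta .
\]
The distribution $w^-/W^-$ does not depend on $S$. It therefore suffices to prove $\E_s\Delta\le\rho^2/36$.

\paragraph{Step 3: Bounds on the total weight.}
Let $a'=e^{s'}\lambda/\alpha$ with $s'\in[1/2,5/2]$, so that $a'\le m$. Write $C_U(g)$ for the $U$-cell of $g$. Then
\[
Z_D(g;a')\ge\sum_h\pi(h)(1-\dist_D(g,h))^m=\E\,\pi(C_U(g)).
\]
By Jensen's inequality, $\sum_g\pi(g)/Z_D(g;a')$ is at most the expected number of $U$-cells, and hence at most $e^K$.

Let $h^*$ minimize $\err_D$ over the support of $\pi$, and let $\nu^*$ be its error. By~\eqref{eq:Z} and monotonicity, $1/Z_D(g;a')\ge\E[1/Z_U(g;\lambda/\alpha)]$. Event (E1) has probability at least $1/2$, so Lemma~\ref{lem:flat} gives
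\[
\sum_{g:\,\dist_D(g,h^*)\le3\alpha}\frac{\pi(g)}{Z_D(g;a')}\ge\frac12e^{-K}.
\]
Thus, for all $b'\ge0$,
\begin{equation}\label{eq:range}
w(\bot)+\tfrac12e^{-K-b'(\nu^*+3\alpha)}\le W(a',b')\le w(\bot)+e^{K-b'\nu^*}.
\end{equation}

\paragraph{Step 4: $\Delta$ is small at a random scale.}
Let $\phi(s')=\ln W(e^{s'}\lambda/\alpha,\,be^{-\zeta})$. Then
\[
\Delta=\big[\phi(s+\xi)-\phi(s-\xi)\big]+\ln\frac{W(ae^{-\xi},be^{-\zeta})}{W(ae^{-\xi},be^{\zeta})}.
\]
The function $\phi$ is nondecreasing. By~\eqref{eq:range}, $\phi(5/2)-\phi(1/2)\le\ln2+2K+3b\alpha\le9K$. The first term therefore has expectation at most $18K\xi$.

For the second term, the function $b'\mapsto\ln W(ae^{-\xi},b')$ is convex and nonincreasing. By~\eqref{eq:range}, its total decrease on $[0,\infty)$ is at most $J=K+1+b(\nu+5\alpha)$. Its slope at $b'$ is thus at least $-J/b'$, so the second term is at most $J(e^{2\zeta}-1)\le4J\zeta$. Altogether,
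\[
\E_s\Delta\le18K\xi+4J\zeta=O\!\left(\frac{K\lambda}{\alpha m}+\frac{K^2(\nu+\alpha)}{\alpha^2n}\right),
\]
which is at most $\rho^2/36$ when $C_0$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Run Algorithm~1 with $G=H$, the counting measure, and $\lambda=1+\ln|H|$. By Propositions~\ref{prop:acc} and~\ref{prop:stab} and Lemma~\ref{lem:cs}, this is a proper $(6\alpha,4\beta,2\rho)$-learner. Rescale the parameters.
\end{proof}

\section{Closing the Gap: Littlestone Classes}\label{sec:littlestone}

A class of small Littlestone dimension can be arbitrarily large, so no single prior gives substantial mass to all its members. We let the prior depend on the sample, in such a way that different samples give compatible priors.

Let $H$ have Littlestone dimension $L$, and fix an integer $M\ge L+1$. Let $\Hb$ be the set of functions $\X\to\{0,1\}$ that, on each set of at most $M$ points, agree with some member of $H$. The classes $H$ and $\Hb$ realize the same labelings of any $L+1$ points. They therefore have the same VC dimension and the same Littlestone dimension.

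\begin{theorem}[Local Priors]\label{thm:local}
Let $\eta\in(0,1]$ and $B=(100M/\eta)^3$. One can assign a measure $\pi_S$ on $\Hb$ to each set $S$ of at most $M$ points so that:
\begin{enumerate}
\item Every $g$ in the support of $\pi_S$ has $\pi_S(g)\ge1$, and every $S$-cell $C$ of $\Hb$ has $1\le\pi_S(C)\le3B^L$.
\item If $S\subseteq S'$ and $|S'|\le M$, then every $S$-cell $C$ satisfies
\[
\pi_S(C)\le\pi_{S'}(C)\qquad\text{and}\qquad\sum_{g\in C}|\pi_S(g)-\pi_{S'}(g)|\le2\eta\,\pi_S(C).
\]
\end{enumerate}
\end{theorem}

The error in the second item is relative to each cell. It therefore stays small under any reweighting of the cells.

\subsection{Constructing the Priors}

\begin{definition}
For nonempty $V\subseteq\Hb$, let $\rank(V)$ be the largest integer $r\ge0$ with the following property: for each $0\le j\le r$ and each labeled set $\sigma$ with $|\sigma|\le L+1-j$ and $V\subseteq\Hb[\sigma]$, we have $\Ldim(\Hb[\sigma])\ge j$.
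\end{definition}

The condition always holds for $j=0$, and it fails for $j=L+1$ with $\sigma=\emptyset$. Hence $0\le\rank(V)\le L$.

\begin{lemma}\label{lem:rank}
Rank has the following properties.
\begin{enumerate}
\item \emph{Monotonicity.} If $V\subseteq V'$, then $\rank(V)\le\rank(V')$.
\item \emph{Splitting.} If $V[(x,0)]$ and $V[(x,1)]$ are nonempty and have rank at least $r$, then $\rank(V)\ge r+1$.
\item \emph{Locality.} Let $g\in\Hb$. If $\rank(\Hb[\sigma])\ge r$ for each $\sigma$ consistent with $g$ with $|\sigma|\le L+1$, then $\rank(\{g\})\ge r$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first and third items follow directly from the definition. For the second, let $1\le j\le r+1$, and let $\sigma$ satisfy $|\sigma|\le L+1-j$ and $V\subseteq\Hb[\sigma]$. For each label $y$, the set $\sigma\cup\{(x,y)\}$ has size at most $L+1-(j-1)$ and is consistent with all of $V[(x,y)]$. So $\Ldim(\Hb[\sigma\cup\{(x,y)\}])\ge j-1$ for both labels, and $\Ldim(\Hb[\sigma])\ge j$.
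\end{proof}

Give $g\in\Hb$ the weight $\mu(g)=B^{\rank(\{g\})}$. Call a family $F\subseteq\Hb$ \emph{$t$-shallow} if some decision tree of depth at most $t$, querying labels of points of $\X$, sends distinct members of $F$ to distinct leaves. Subfamilies of a $t$-shallow family are $t$-shallow. Set
\[
\tau=\frac{\eta}{8M},\qquad N=\left\lceil\frac{\ln(3B^L)}{\tau}\right\rceil,\qquad N'=2N+M+1 .
\]
Since $L+1\le M$, we have $N'+1\le50M^2\ln(100M/\eta)/\eta$. It follows that
\begin{equation}\label{eq:B}
B\ge24(N'+1)/\eta .
\end{equation}

\begin{lemma}[Weighted Sauer Lemma]\label{lem:sauer}
Every nonempty $N'$-shallow family $F$ satisfies $\mu(F)\le3B^{\rank(F)}$.
\end{lemma}

\begin{proof}
We show by induction on $t$ that a nonempty $t$-shallow family has $\mu(F)\le(1+1/B)^tB^{\rank(F)}$. This suffices because $N'\le B$.

For $t=0$, the family is a singleton and equality holds. Otherwise, split $F$ by the root query. If one side is empty, then $F$ is $(t-1)$-shallow. If neither side is empty, then by Lemma~\ref{lem:rank} both have rank at most $\rank(F)$ and one has rank at most $\rank(F)-1$. Adding the two inductive bounds completes the step.
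\end{proof}

\begin{lemma}[Centers Are Heavy]\label{lem:center}
Let $F$ be nonempty and $N'$-shallow. Let $g\notin F$ be a function such that
\[
\mu\{h\in F:h(x)\ne g(x)\}\le\frac{\mu(F)}{4M}\qquad\text{for all }x\in\X .
\]
Then $g\in\Hb$ and $\mu(g)\ge B\mu(F)/(12(N'+1))$.
\end{lemma}

\begin{proof}
Let $\sigma$ be consistent with $g$, with $|\sigma|\le M$. A union bound gives $\mu(F[\sigma])\ge\frac34\mu(F)>0$. So $\sigma$ is consistent with a member of $\Hb$, and hence with a member of $H$. This proves $g\in\Hb$.

Follow $g$ down the decision tree for $F$. At most one member of $F$ reaches the same leaf, and one more query separates it from $g$. We obtain a sequence of at most $N'+1$ points such that each member of $F$ disagrees with $g$ on at least one of them. Partition $F[\sigma]$ according to the first point of disagreement.

Call a part \emph{large} if its weight is at least $\mu(F)/(4(N'+1))$. The large parts have total weight at least $\mu(F)/2$, and each part has weight at most $\mu(F)/4$. So there are at least two large parts. The point that defines the earlier one separates the two. By Lemma~\ref{lem:sauer}, both have rank at least $r$, for some $r$ with $B^r\ge\mu(F)/(12(N'+1))$. Splitting and monotonicity give
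\[
B^{\rank(\Hb[\sigma])}\ge\frac{B\mu(F)}{12(N'+1)} .
\]
Since $\sigma$ was arbitrary, locality gives the same bound for $\mu(g)$.
\end{proof}

\begin{lemma}[Saturation]\label{lem:sat}
Let $C$ be an $S$-cell of $\Hb$, and let $F\subseteq C$ be nonempty and $N'$-shallow. There is an $N$-shallow family $F^*\subseteq C$ with $\mu(F)\le(1+\eta)\mu(F^*)$.
\end{lemma}

\begin{proof}
Starting from $F$, split a part by a point whenever both sides receive more than a $\tau$ fraction of its weight. Each split multiplies the weight by at most $1-\tau$. The weight starts at most $3B^L$ by Lemma~\ref{lem:sauer}, and it never drops below $1$. The resulting tree therefore has depth at most $N$.

Let $E$ be the part at a leaf, and let $g_E$ be its pointwise $\mu$-weighted majority. At each point, the members of $E$ that disagree with $g_E$ have weight at most $\tau\mu(E)$. Put $E'=E\setminus\{g_E\}$.

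If $\mu(E')\le\eta\mu(E)/2$, then $g_E\in E$ and $\mu(g_E)\ge(1-\eta/2)\mu(E)\ge\mu(E)/(1+\eta)$.

Otherwise $\tau\mu(E)\le\mu(E')/(4M)$, so Lemma~\ref{lem:center} applies to $E'$ and $g_E$. Together with~\eqref{eq:B}, it gives $g_E\in\Hb$ and
\[
\mu(g_E)\ge\frac{B\eta\,\mu(E)}{24(N'+1)}\ge\mu(E).
\]

In both cases, $g_E$ agrees with $E$ wherever $E$ is unanimous. It therefore lies in $C$ and reaches the leaf of $E$. Take $F^*$ to be the family of all $g_E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
In each $S$-cell $C$, fix an $N$-shallow family $F_C\subseteq C$ of maximum weight. Let $\pi_S$ be the restriction of $\mu$ to the union of these families. The first item follows from Lemma~\ref{lem:sauer}.

For the second item, let $F=F_C$, and let $F'$ be the union of the families $F_{C'}$ over the $S'$-cells $C'\subseteq C$. Each $F\cap C'$ is $N$-shallow, so $\mu(F')\ge\mu(F)$.

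The family $F'$ is $(M+N)$-shallow: query $S'$ and then use the tree of the resulting cell. After running the trees for both $F$ and $F'$, at most two members of $F\cup F'$ remain at any leaf. So $F\cup F'$ is $N'$-shallow. By Lemma~\ref{lem:sat} and the maximality of $F$,
\[
\mu(F\cup F')\le(1+\eta)\mu(F).
\]
Hence $\mu(F\setminus F')\le\mu(F'\setminus F)\le\eta\mu(F)$, which proves the second item.
\end{proof}

\subsection{Proof of the Main Theorem}

Use the parameters~\eqref{eq:params} with
\[
G=\Hb,\qquad M=4k^2,\qquad \eta=\rho,\qquad \lambda=\ln(3B^L)+d\ln(eM)=O(L\ln(k/\rho)).
\]
Again $m$ and $n$ depend only polylogarithmically on $k$, so they obey the bounds in Theorem~\ref{thm:main}. We have $M\ge L+1$ because $k\ge\lambda\ge L$. By the first item of Theorem~\ref{thm:local}, every $\pi_S$ is $\lambda$-bounded. For a sample $S$, we write $\pi_S$ for the prior assigned to its set of points.

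The first stage of the learner runs Algorithm~1 on $S$ with the prior $\pi_S$.

\paragraph{Accuracy.}
Every $S$-cell has positive mass, including the cell of an optimal hypothesis in $H$. Proposition~\ref{prop:acc} holds for all priors at once. So if $\opt_D\le\nu$, the first stage returns $g\in\Hb$ with $\err_D(g)\le\opt_D+6\alpha$, with probability at least $1-4\beta$.

\paragraph{Replicability.}
For the analysis, draw a pool $P\sim D^M$. Then draw $S$ and $S'$ from the pool, uniformly and with replacement.

We first compare the weights that Algorithm~1 computes on $S$ under the priors $\pi_S$ and $\pi_P$. Both $\err_T$ and $Z_U$ are constant on $S$-cells. By Theorem~\ref{thm:local}, replacing $\pi_S$ by $\pi_P$ multiplies $Z_U$ by a factor in $[1,1+2\eta]$. It also changes the prior on each cell by at most a $2\eta$ fraction in $\ell_1$. The weights on each cell thus change by at most a $4\eta$ fraction in $\ell_1$, and~\eqref{eq:normalize} gives
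\[
\dtv(Q_{\pi_S,S,s},Q_{\pi_P,S,s})\le4\eta .
\]
The same holds for $S'$.

Given $P$, the prior $\pi_P$ is fixed, and $S,S'$ are i.i.d.\ samples from the empirical distribution of $P$. Proposition~\ref{prop:stab} therefore yields
\[
\E\,\dtv(Q_{\pi_S,S,s},Q_{\pi_{S'},S',s})\le4\eta+\rho+4\eta=9\rho .
\]
The at most $2k$ draws use distinct positions of the pool with probability at least $1/2$. Conditioned on this event, $S$ and $S'$ are independent i.i.d.\ samples from $D$. For such samples, the expectation above is thus at most $18\rho$. By Lemma~\ref{lem:cs}, the first stage is $36\rho$-replicable.

\paragraph{Making the learner proper.}
Fix $g\in\Hb$ and any distribution on $\X$. The events $\{h\ne g\}$ for $h\in H$ have VC dimension $d$. By Theorem~\ref{thm:uc}, some set of $m\le M$ points meets each of these events that has probability above $\alpha$. Some $h\in H$ agrees with $g$ on that set, and so disagrees with $g$ with probability at most $\alpha$. By the minimax theorem, there is a distribution $R_g$ on $H$ with
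\[
\Pr_{h\sim R_g}[h(x)\ne g(x)]\le\alpha\qquad\text{for all }x\in\X .
\]
Fix one such $R_g$ for each $g$ in advance.

The second stage uses fresh shared randomness to draw $\lceil\log_2(1/\beta)\rceil$ hypotheses from $R_g$. By Markov's inequality, one of them has error at most $\err_D(g)+2\alpha$, except with probability $\beta$. Apply Theorem~\ref{thm:finite} to this list, with fresh examples and noise level $\min\{1,\nu+8\alpha\}$.

If two runs agree on $g$, they draw the same list. The two stages together therefore form a proper $(9\alpha,6\beta,37\rho)$-learner with the stated sample bounds. Rescaling the parameters proves Theorem~\ref{thm:main}.\qed

\section{Statistical Barriers}

Both lower bounds use distributions indexed by a Gaussian vector. Notation in this section is independent of the previous two.

\subsection{A Gaussian Family of Distributions}

Let $\A$ be a $\rho$-replicable algorithm on $m$ examples, with $\rho\le1/100$. Fix labeled examples $z_0,z_1,\dots,z_R$, not necessarily distinct, and a parameter $\gamma$. We assume
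\begin{equation}\label{eq:assume}
m\ge1/\rho\qquad\text{and}\qquad\gamma\ge4 .
\end{equation}
For $u\in\mathbb R^R$, let $D_u$ be proportional to the measure that places mass $4m$ on $z_0$ and mass $\gamma u_i^2$ on $z_i$ for each $i\ge1$. For a seed $\omega$, let $y_\omega(u)$ be the most likely output of $\A(\cdot\,;\omega)$ on $D_u^m$, with ties broken in a fixed order.

A \emph{Poisson sample for $u$} is formed as follows. Draw independent Poisson counts with means $4m,\gamma u_1^2,\dots,\gamma u_R^2$, and take that many copies of each example. Order the copies at random and keep the first $m$, padding with $z_0$ if there are too few.

By Chebyshev's inequality, padding occurs with probability at most $4/(9m)\le\rho$. Conditioned on no padding, the sample has law $D_u^m$. The largest probability in a distribution is at least its collision probability. Hence a Poisson sample $S$ for $u$ satisfies
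\begin{equation}\label{eq:canonical}
\Pr_{S,\omega}[\A(S;\omega)\ne y_\omega(u)]\le2\rho .
\end{equation}

Let $\varphi=\arctan(1/\sqrt{2\gamma})$. For independent standard Gaussian vectors $v,v'$, define
\[
u^j=v\cos(j\varphi)+v'\sin(j\varphi),\qquad j=0,1,2,\dots
\]

\begin{lemma}[Rotation]\label{lem:rotation}
There are samples $S_1,\dots,S_\ell$, independent of $\omega$, such that:
\begin{enumerate}
\item Given $u^{j-1}$, the sample $S_j$ is a Poisson sample for $u^{j-1}$. Given $u^j$, it is a Poisson sample for $u^j$.
\item If $u^0_i$ and $u^\ell_i$ have opposite signs, then index $i$ has count zero in some $S_j$.
\item With probability at least $1-4\ell\rho$,
\[
y_\omega(u^0)=\A(S_1;\omega)=\dots=\A(S_\ell;\omega)=y_\omega(u^\ell).
\]
\end{enumerate}
The counts and orderings are generated without reference to the examples $z_i$.
\end{lemma}

\begin{proof}
We construct the counts of $S_j$ one coordinate at a time. Let $(x,x')=(u^{j-1}_i,u^j_i)$, a Gaussian pair with correlation $\cos\varphi$, and put $\theta=|xx'|\cos\varphi/\sin^2\varphi$. Given $|x|$ and $|x'|$, let the count equal $p$ with probability
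\[
\frac{\theta^{2p}}{(2p)!\,\cosh\theta},\qquad p=0,1,2,\dots
\]
Given $|x|$ and $|x'|$, the signs differ with probability $e^{-\theta}/(2\cosh\theta)\le1/\cosh\theta$. We may therefore couple the count with the sign of $xx'$ so that opposite signs force count zero. The sign of $x$ by itself remains independent of the absolute values and the count, and so does the sign of $x'$.

Given $x$, the density of $|x'|$ is proportional to $\exp(-x'^2/(2\sin^2\varphi))\cosh\theta$. So the probability of count $p$ given $x$ is proportional to
\[
\left(\frac{x\cos\varphi}{\sin^2\varphi}\right)^{2p}\frac{(2p-1)!!\,\sin^{2p}\varphi}{(2p)!}
=\frac{(x^2\cot^2\varphi/2)^p}{p!}=\frac{(\gamma x^2)^p}{p!}.
\]
This is the Poisson law with mean $\gamma x^2$. The same argument applies to $x'$. Drawing the count of $z_0$ independently gives the first two items. The third follows by applying~\eqref{eq:canonical} twice to each $S_j$.
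\end{proof}

\begin{lemma}\label{lem:angle}
Let $\kappa\ge1$. Let $\mathcal P$ be a random finite family of disjoint subsets of $\mathbb R^R$, independent of $(v,v')$, each of Gaussian measure at most $2^{-\kappa}$. Suppose that for each $1\le\ell\le1/(100\rho)$, the vectors $u^0$ and $u^\ell$ lie in a common member of $\mathcal P$ with probability at least $0.8$. Then $\gamma=\Omega(\kappa/\rho^2)$.
\end{lemma}

\begin{proof}
Suppose $\ell\varphi\le\pi/2$. Summing Lemma~\ref{lem:sse} over $\mathcal P$ gives
\[
0.8\le2^{-\kappa\tan^2(\ell\varphi/2)}\le2^{-\kappa(\ell\varphi)^2/4},
\]
so $\ell\varphi\le1.14/\sqrt\kappa$. By~\eqref{eq:assume} we have $\varphi\le0.36$, and thus $(\ell+1)\varphi\le\pi/2$ as well. By induction, the bound holds for $\ell=\lfloor1/(100\rho)\rfloor$. Hence $\varphi=O(\rho/\sqrt\kappa)$, which is the claim.
\end{proof}

In both applications, $\gamma$ is proportional to $m$, and assuming~\eqref{eq:assume} loses nothing. A learner can ignore extra examples, so we may raise $m$ to the least value satisfying~\eqref{eq:assume}. For small enough $\rho_0$, that value lies below the bound being proved.

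\subsection{Proper Learning}

The next lemma provides set families of the kind introduced in~\cite{ST26}. We give a construction for completeness.

\begin{lemma}\label{lem:family}
For all integers $N\ge1$ and $r\ge2$, there are a finite set $\Omega$, an intersection-closed family $\B$ of subsets containing $\emptyset$ and $\Omega$, and a random chain $\emptyset=F_0\subsetneq F_1\subseteq\dots\subseteq F_N$ in $\B$, such that:
\begin{enumerate}
\item The intersection of any three members of $\B$ equals the intersection of two of them.
\item Every chain of distinct nonempty members of $\B$ has at most $N+1$ members.
\item For all $j\in[N]$ and $w\in\Omega$, we have $\Pr[w\in F_j\setminus F_{j-1}\mid(F_i)_{i\ne j}]\le1/r$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $N=1$, take $\Omega=[r]$. Let $\B$ consist of $\emptyset$, the singletons, and $\Omega$, and let $F_1$ be a uniformly random singleton.

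Given the construction for $N$, define for each $a\in[r]^{\B}$ an injection on $\Omega$ by
\[
\iota_a(w)=\big(w,\ (a_E)_{E\in\B,\ w\notin E}\big).
\]
Let $\Omega'$ be the union of the images. Let $\B'$ consist of $\Omega'$ and all the sets $\iota_a(E)$ with $E\in\B$. The new chain is $\iota_a(F_0),\dots,\iota_a(F_N),\iota_a(\Omega)$, for an independent uniform $a$.

We have $\iota_a(w)=\iota_{a'}(w)$ exactly when $w$ belongs to every $E$ with $a_E\ne a'_E$. Consider three sets $\iota_{a^i}(E_i)$ for $i=1,2,3$. The intersection of the $i$th and $j$th is $\iota_{a^i}(\bigcap\mathcal L_{ij})$, where
\[
\mathcal L_{ij}=\{E_i,E_j\}\cup\{E\in\B:a^i_E\ne a^j_E\}.
\]
In particular, $\B'$ is closed under intersection. The intersection of all three sets is $\iota_{a^1}(\bigcap\mathcal L)$, where $\mathcal L=\mathcal L_{12}\cup\mathcal L_{13}\cup\mathcal L_{23}$.

By repeated use of item~1 for $\B$, the set $\bigcap\mathcal L$ is the intersection of at most two members of $\mathcal L$. Each member of $\mathcal L$ lies in at least two of the three lists, so these two members share a list $\mathcal L_{ij}$. Then $\bigcap\mathcal L_{ij}=\bigcap\mathcal L$, which proves item~1 for $\B'$. Triples that include $\Omega'$ are immediate.

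Projection to the first coordinate maps $\iota_a(E)$ bijectively onto $E$. It therefore maps a chain in $\B'\setminus\{\Omega'\}$ to a chain of the same length in $\B$. This proves item~2.

For $j\le N$, item~3 follows from the inductive hypothesis after conditioning on $a$. For $j=N+1$, condition on the old chain and on all coordinates of $a$ except $a_{F_N}$. This determines $\iota_a(F_0),\dots,\iota_a(F_N)$. Every element of $\iota_a(\Omega)\setminus\iota_a(F_N)$ records the value of $a_{F_N}$, so a fixed element belongs to this set with probability at most $1/r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb-proper}]
Let $t=\lfloor d/2\rfloor$, $N=\lfloor L/t\rfloor$, and $r=\lceil tN/\rho\rceil$. Take $\Omega$ and $\B$ from Lemma~\ref{lem:family}.

\paragraph{Step 1: The class.}
The domain is $([t]\times\B)\cup\{x_0\}$. For $w=(w_1,\dots,w_t)\in\Omega^t$, define
\[
h_w(i,E)=\mathbf 1[w_i\in E],\qquad h_w(x_0)=0 .
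\]
Among any three members of $\B$, one contains the intersection of the other two. So no three points with the same index $i$ are shattered, and the VC dimension is at most $2t\le d$.

To bound the Littlestone dimension, consider the following online learner. For each $i$, it keeps the intersection of the positively labeled sets, starting from $\Omega$, and it predicts $1$ exactly on supersets of this intersection. Each mistake strictly shrinks one of these nonempty sets. The learner thus makes at most $tN\le L$ mistakes.

\paragraph{Step 2: The distributions.}
Draw independent chains $F^1,\dots,F^t$. Let $z_0=(x_0,0)$. For $(i,j)\in[t]\times[N]$, let $z_{ij}$ be the point $(i,F^i_j)$ with label $1$. Every $D_u$ is realizable, by taking $w_i\in F^i_1$.

Choose an absolute constant $c_1>0$ such that $\Pr[\chi^2_N<c_1N]\le0.01$ for all $N$. Set $\gamma=40\alpha m/(c_1tN)$, and assume $\alpha\le c_1/1000$. By Markov's inequality, with probability at least $0.97$ both of the following hold:
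\begin{itemize}
\item $\|u^0\|^2\le100tN$, so that the normalizing constant of $D_{u^0}$ is at most $8m$;
\item at least $t/2$ indices $i$ have $\sum_j(u^0_{ij})^2\ge c_1N$.
\end{itemize}

For a hypothesis $h_w$, let
\[
I(h_w)=\{(i,j):w_i\in F^i_j\setminus F^i_{j-1}\}.
\]
If $i$ does not occur in $I(h_w)$, then $h_w$ errs on all of $z_{i1},\dots,z_{iN}$. On the event above, a hypothesis with $|I(h_w)|<t/4$ therefore has error at least
\[
\frac t4\cdot\frac{\gamma c_1N}{8m}>\alpha
\]
under $D_{u^0}$.

\paragraph{Step 3: Hypotheses enter the chains at observed sets.}
Let $\A$ be a proper realizable $(\alpha,0.1,\rho)$-learner. Fix $\ell\le1/(100\rho)$, and take the samples from Lemma~\ref{lem:rotation}.

Fix one of these samples and a pair $(i,j)$, and condition on all the randomness except $F^i_j$. If $(i,j)$ has count zero, then the sample and the output $h$ of $\A$ on it are determined. By item~3 of Lemma~\ref{lem:family}, $(i,j)\in I(h)$ with conditional probability at most $1/r$.

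Now take a union bound. Except with probability $\ell tN/r\le0.01$, in each of the $\ell$ runs every member of $I(h)$ has positive count.

\paragraph{Step 4: Signs are preserved.}
The events of Steps~2 and~3, the equalities in Lemma~\ref{lem:rotation}, and the $\alpha$-accuracy of $\A(S_1;\omega)$ for $D_{u^0}$ hold together with probability at least
\[
1-0.03-0.01-0.04-0.11>0.8 .
\]
When they do, $I=I(y_\omega(u^0))$ equals $I(y_\omega(u^\ell))$ and has size at least $t/4$. By item~2 of Lemma~\ref{lem:rotation}, the vectors $u^0$ and $u^\ell$ have the same signs on $I$.

Partition the vectors $u$ with $|I(y_\omega(u))|\ge t/4$ according to the set $I(y_\omega(u))$ and the signs of $u$ on it. This partition depends only on $\omega$ and the chains, and each part has Gaussian measure at most $2^{-\lceil t/4\rceil}$. Lemma~\ref{lem:angle} gives $\gamma=\Omega(t/\rho^2)$. Therefore
\[
m=\Omega\!\left(\frac{t^2N}{\alpha\rho^2}\right)=\Omega\!\left(\frac{dL}{\alpha\rho^2}\right).\qedhere
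\]
\end{proof}

\subsection{Agnostic Learning}

\begin{proof}[Proof of Proposition~\ref{prop:lb-agnostic}]
Let $t=d-1$, let $x_0,\dots,x_t$ be shattered, and set $z_0=(x_0,0)$. Attach a block of $q$ coordinates of $u$ to each of the $2t$ examples $(x_i,0)$ and $(x_i,1)$ with $i\in[t]$. Set $\gamma=2m/(tq)$.

Let $\Lambda_i(u)$ be the squared norm of the block for $(x_i,1)$ minus that of the block for $(x_i,0)$. Under $D_u$, the optimal label of $x_i$ is $\mathbf 1[\Lambda_i(u)>0]$.

The variables $\Lambda_i(u^0)$ are independent and symmetric. Each has the law of $2\sqrt{\chi^2_q}$ times an independent standard Gaussian. So for some absolute constant $c_2>0$, we have $\Pr[|\Lambda_i(u^0)|<c_2\sqrt q]\le0.001$ for all $q$. By Markov's inequality, with probability at least $0.97$, at most $t/20$ indices have $|\Lambda_i(u^0)|<c_2\sqrt q$, and $\gamma\|u^0\|^2\le400m$.

On this event, a hypothesis with more than $t/4$ suboptimal labels among $x_1,\dots,x_t$ has excess error greater than
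\[
\frac t5\cdot\frac{\gamma c_2\sqrt q}{404m}=\frac{c_2}{1010\sqrt q}.
\]
Take $q=\lfloor(c_2/(1010\alpha))^2\rfloor$, so that this quantity is at least $\alpha$.

For each hypothesis $h$, consider the set of $u$ for which $y_\omega(u)=h$ and $h$ has the optimal label on at least $3t/4$ of $x_1,\dots,x_t$. These sets are disjoint, and each has Gaussian measure at most $\min\{1/2,e^{-t/8}\}$.

We check that $u^0$ and $u^\ell$ lie in a common such set with probability at least $0.68$ whenever $\ell\le1/(100\rho)$. The equalities of Lemma~\ref{lem:rotation} fail with probability at most $0.04$. At each of the two endpoints, accuracy fails with probability at most $0.11$, and the event above fails with probability at most $0.03$.

The proof of Lemma~\ref{lem:angle} applies with $0.68$ in place of $0.8$, provided we strengthen~\eqref{eq:assume} to $\gamma\ge200$. Indeed, it then gives $\ell\varphi\le1.5/\sqrt\kappa$, and $\varphi\le0.05$ keeps the induction below $\pi/2$. As before, this strengthening loses nothing for small $\rho_0$. With $\kappa=\max\{1,t/8\}$, we get $\gamma=\Omega(d/\rho^2)$. Therefore $m=\gamma tq/2=\Omega(d^2/(\alpha^2\rho^2))$.
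\end{proof}

\section{Applications}\label{sec:apps}

\subsection{From Pure Privacy to Replicability}

Theorem~\ref{thm:finite} gives a conversion for individual learners, including learners tailored to a family of distributions.

\begin{corollary}
Let $\A$ be an $(\eps,0)$-differentially private algorithm on $n$ examples whose outputs lie in a class $G$ of VC dimension $d\ge1$. There is a $\rho$-replicable algorithm with outputs in $G$ that uses
\[
\Ot\!\left(\frac{d\,\eps n}{\alpha\rho^2}+\frac{d^2}{\alpha^2\rho^2}\right)
\]
examples and has the following property. For every $D$ and $\theta$, if $\A$ achieves error at most $\theta$ on $D$ with probability at least $1/2$, then the replicable algorithm achieves error at most $\theta+\alpha$ with probability at least $1-\beta$.
\end{corollary}

\begin{proof}
We use the representation argument of Beimel, Nissim, and Stemmer~\cite{BNS13}. By group privacy, running $\A$ on any fixed dataset yields error at most $\theta$ on $D$ with probability at least $e^{-\eps n}/2$. Run it on a fixed dataset $\lceil2e^{\eps n}\ln(2/\beta)\rceil$ times, using shared randomness. The outputs form a subclass of $G$ that contains such a hypothesis, except with probability $\beta/2$. Apply Theorem~\ref{thm:finite} to this subclass with $\nu=1$ and failure probability $\beta/2$.
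\end{proof}

A proper distribution-free learner has $n=\Omega(d)$. For such a learner and constant $\eps,\alpha,\rho$, the conversion uses $\Ot(dn)$ examples, compared with $\Ot(n^2)$ for the general reduction of~\cite{BGH23}.

\subsection{User-level Privacy}

The reduction from replicability to privacy in~\cite{GKM21} and~\cite[Theorem~3.1]{BGH23} runs a replicable algorithm on $O(\log(1/\delta)/\eps)$ disjoint blocks, for constant failure probability. It is $(\eps,\delta)$-private with respect to replacing a whole block. Assigning one block to each user and applying Theorem~\ref{thm:main} gives the following.

\begin{corollary}
For $\eps,\delta\in(0,1/2]$, every class of VC dimension $d\ge1$ and Littlestone dimension $L$ has a proper agnostic learner with excess error $\alpha$ and success probability $0.9$ that is $(\eps,\delta)$-differentially private at the user level. It uses $O(\log(1/\delta)/\eps)$ users, each holding $\Ot(dL/\alpha+d^2/\alpha^2)$ examples.
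\end{corollary}

\end{document}
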